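# Serial correlation in a stream: How much memory does a test need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Černý showed that the Breusch–Godfrey statistic with $p$ regressors and $s=O(p)$ lags can be computed in one pass with $O(p^4)$ memory cells. His method keeps a window of $s$ observations. We ask whether any test, based on any statistic, can do without such a window. Consider stationary Gaussian disturbances with bounded spectral density, whose first $s$ autocorrelations either vanish or have Euclidean norm at least $\delta\le1/3$. For large $s$ we prove that a one-pass test with $M$ bits of memory needs
$$s+\frac{s}{\delta^2\sqrt{\min(M,s)}}$$
observations, up to powers of $\log(s/\delta)$. This holds even against AR($s$) alternatives with known variance. A test based on random frequencies attains the bound for observed disturbances, provided that $M$ is at least of order $\log^2(s/\delta)$ and the unknown variance lies in a polynomial range. The test extends to fixed-design regression, at the cost of a least-squares recursion and a leverage term in the sample size. Finally, for $s=O(p)$ we reduce the memory for the exact Breusch–Godfrey statistic to $O(p^2s)$ cells and prove that $\Omega(p^2s)$ bits are necessary.

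## 1 Introduction

Černý [9] studies regression diagnostics when each data point is read once and the memory is polynomial in the number $p$ of regressors and in $\log n$. One of his positive results concerns the Breusch–Godfrey (BG) test [3, 14] against AR($s$) disturbances. Its statistic is computable with $O(p^4)$ cells if $s=O(p)$. The restriction on $s$ lets the last $s$ data points fit in memory.

For narrow data this restriction is serious. A few sensors sampled at high frequency may be correlated over millions of time steps. Proving that one particular statistic is expensive would not settle the matter, because an analyst could switch to a cheaper statistic with the same power. So our main question is *how many observations the best test needs when the window does not fit in memory*.

Let $\delta$ be the Euclidean norm of the first $s$ autocorrelations. For Gaussian disturbances with bounded spectral density, and up to logarithmic factors, the answer is
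$$n\approx s+\frac{s}{\delta^2\sqrt{\min(M,s)}}.\tag{1}$$
Theorem 3.2 is the lower bound and Theorem 4.1 gives a matching test. For weak correlation ($\delta\le s^{-1/4}$), a memory of $M<s$ bits therefore multiplies the sample size by about $\sqrt{s/M}$. Full efficiency requires memory comparable to the window, whatever statistic is used. Section 5 treats the BG statistic itself: for $s$ proportional to $p$, the exponent 4 of [9] can be lowered to 3 and no further.

Without a memory restriction, minimax tests for spectral densities and Toeplitz covariances are well understood [6, 12]. Memory lower bounds for testing have mostly been proved for independent samples [10, 11, 13, 22]. Here there is a single trajectory, and the dependence between observations is the signal. A single Gaussian trajectory is studied in [16], but for estimation under local privacy.

The closest tool is the inequality of Hadar, Liu, Polyanskiy and Shayevitz [15] on the communication needed to detect a correlation, which builds on [18]. Applied to one fixed alternative, it gives only $n\gtrsim s/(\delta^2M)$. At the unrestricted sample size $\sqrt s/\delta^2$, this would force only $\sqrt s$ bits of memory.

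To obtain (1) we randomize the alternative. Following an idea of Acharya et al. [1], we bound the progress of a test by what it has already learned about the alternative. In a time series this is not enough, since the memory can also hold the very observations with which the next ones are correlated. The new step, Lemmas 3.5 and 3.6, shows that $M$ bits about these observations contribute only about $\delta^4M$ units of information, rather than $\delta^2M$. The passage from Wasserstein distance to information through Gaussian smoothing is in the spirit of [19]. Our test adapts to the frequency domain the random projections used in distributed testing [20].

## 2 Computational model

### 2.1 The testing problem

The data points $(x_i^{\mathrm T},y_i)$, $i=1,\dots,n$, follow $y=X\beta+e$ with a deterministic design $X\in\mathbb R^{n\times p}$. The case $p=0$ means that $e$ is observed. The disturbances form a centered stationary Gaussian process with variance $\sigma^2$, autocorrelations $\rho_j$ and normalized spectral density $f(\omega)=\sum_j\rho_je^{\mathrm ij\omega}$. Integrals over $\omega$ use the uniform probability measure on $[0,2\pi]$.

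Fix $K\ge2$ and let $0<\delta\le1/3$. The hypotheses are
$$H_0:\ f\equiv1,\qquad\qquad H_1:\ \sum_{j=1}^s\rho_j^2\ge\delta^2\ \text{ and }\ f\le K.$$
A test *succeeds* if its error probability is at most $1/3$ under $H_0$ and under every member of $H_1$.

### 2.2 Tests with $M$ bits

An *$M$-bit test* keeps a state in $\{0,1\}^M$. The new state is an arbitrary measurable function of the old state, the new data point, the time and random coins. The decision is made from the final state. For the lower bound the coins may be shared across time at no cost, so it covers the Turing machines of [9] and their randomized versions. We write
$$m=\min(M,s),\qquad \Lambda=\log(s/\delta).$$

## 3 Negative results based on transportation arguments

### 3.1 Notation and tools

In this section $c,C$ are absolute positive constants and $\lesssim$ hides such a constant. We write $D$ for relative entropy, $I$ for mutual information, $W_2$ for the quadratic Wasserstein distance and $\mathcal L$ for a law. For $v\in\mathbb R^d$ put $[v]=\sup_\omega|\sum_jv_je^{\mathrm ij\omega}|$. We use three standard facts.

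**(F1)** If $\pi$ is a standard Gaussian measure, possibly conditioned on a convex body, then $\operatorname{Var}_\pi g\le \mathbb E_\pi|\nabla g|^2$ and $W_2^2(\nu,\pi)\le2D(\nu\|\pi)$ [7, 21]. The second inequality also holds for $\pi=N(0,\Sigma)$ with $0\prec\Sigma\preceq I$.

**(F2)** If $Z_u=Z_0+u\dot Z$, with $Z_0$ and $\dot Z$ square integrable, then
$$W_2^2(\mathcal L(Z_0),\mathcal L(Z_1))\le\int_0^1\mathbb E\big|\mathbb E[\dot Z\mid Z_u]\big|^2du.$$
This is [2, Theorem 8.3.1], applied to the velocity field $\mathbb E[\dot Z\mid Z_u=z]$.

**(F3)** For a standard Gaussian $v\in\mathbb R^d$ and $u\geq0$, we have $\Pr\{[v]^2>Cd(\log 2d+u)\}\le e^{-u}$. This follows from Bernstein's inequality for trigonometric polynomials and a union bound over $O(d)$ frequencies.

**Lemma 3.1** (after [15]). *Let $(P,Y)$ be nondegenerate and jointly Gaussian, with $\dim Y\le s$ and all canonical correlations at most $\alpha\le1/2$. Let $U'$ be a function of $P$ and $U$ a function of $(U',Y)$, each with at most $2^M$ values. Then*
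$$I(U';Y)+I(U;P\mid U')\lesssim\alpha^2m.$$

*Proof.* By the chain rule, the left side equals $I(P;Y)-I(P;Y\mid U',U)$. This is at most $I(P;Y)\lesssim\alpha^2s$.

Theorem 5 of [15] states the following. If $(P,Y^*)$ consists of independent standard Gaussian pairs with correlation $\alpha$, then the transcript $\Pi$ of any randomized two-party protocol satisfies
$$I(P;Y^*)-I(P;Y^*\mid\Pi)\le\alpha^2I(\Pi;P,Y^*).$$
Pass to canonical coordinates, padding $P$ with independent coordinates if necessary. Then $Y$ can be generated from such a $Y^*$ by shrinking or discarding coordinates and adding independent noise. For $\Pi=(U',U)$ we obtain $I(U';Y^*)+I(U;P\mid U')\lesssim\alpha^2M$. Finally, $I(U';Y)\le I(U';Y^*)$. □

### 3.2 The main negative result

**Theorem 3.2.** *There are absolute constants $c,s_0>0$ such that, for $s\ge s_0$, $0<\delta\le1/3$, $M\geq1$ and any design, every successful $M$-bit test has*
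$$n\ge c\left(s+\frac{s}{\delta^2\sqrt m\,\Lambda^3}\right).$$
*This remains true if $\beta=0$ and $\sigma=1$ are known and $H_1$ is restricted to AR($s$) processes with $1/2\le f\le2$.*

The proof occupies the rest of the section. The design can be built into the test, so we assume that the test reads $e$.

The unit-variance process $e_i=\delta e_{i-s}+\text{noise}$ belongs to the restricted alternative. Its first $s$ values are independent standard Gaussians, so $n>s$. This proves the theorem unless
$$\delta^2\Lambda^3\le c_0,\tag{2}$$
where $c_0$ is a small absolute constant. We assume (2) from now on.

Put $b=\lfloor s/4\rfloor$, $\varepsilon=2\delta/\sqrt b$ and $\eta=C_1\delta\sqrt\Lambda$. For $\theta\in\mathbb R^b$ define
$$\psi_\theta(\omega)=\varepsilon\sum_{j=1}^b\theta_je^{\mathrm i(2b+j)\omega},\qquad\Theta=\{\theta:\|\psi_\theta\|_\infty\le\eta\}.$$
By (F3), we can fix $C_1\ge1$ so that the symmetric convex body $\Theta$ has Gaussian measure at least $1/2$. By (2), $\eta\Lambda$ is as small as we wish. Let $\pi$ be the standard Gaussian measure conditioned on $\Theta$. Parseval's identity gives $\varepsilon|\theta|\le\eta$ on $\Theta$.

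**Lemma 3.3.** *For each $\theta\in\Theta$ there is a unit-variance Gaussian AR($s$) process with $\rho_{2b+j}=\varepsilon\theta_j$ for $1\le j\le b$ and with all other $\rho_1,\dots,\rho_s$ equal to zero. Its spectral density satisfies*
$$\|f-1-\psi_\theta-\bar\psi_\theta\|_\infty\lesssim\eta^2\Lambda .$$

*Proof.* Write $\psi=\psi_\theta$. Since $1+\psi+\bar\psi>0$, the prescribed Toeplitz matrix is positive definite. The Yule–Walker equations therefore give a causal AR($s$) process with these autocorrelations [4, Section 8.1].

Let $\phi(\omega)=\sum_{j=1}^s\phi_je^{\mathrm ij\omega}$ collect its coefficients, and let $\mathcal D$ be the projection onto frequencies $1,\dots,s$. The equations read
$$\phi=\psi-\mathcal D\big((\psi+\bar\psi)\phi\big).$$
The norm of $\mathcal D$ on $L^\infty$ is $O(\log s)$. Hence $\|\phi\|_\infty\le2\eta$ and $\|\phi-\psi\|_\infty\lesssim\eta^2\Lambda$. The innovation variance is $1-\sum\phi_j\rho_j=1+O(\eta^2)$. Expanding $f=(1+O(\eta^2))/|1-\phi|^2$ finishes the proof. □

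In particular, $|f-1|\le3\eta\le1/8$. For $s\ge s_0$, a draw $\theta\sim\pi$ has $|\theta|^2\ge b/4$ with probability at least $0.99$, and the process then belongs to $H_1$.

Given $\theta$, the covariance matrix of any finite stretch of the process has the form
$$\Gamma=I+G+F,\qquad\|G\|\le2\eta,\quad\|F\|\lesssim\eta^2\Lambda,\quad\Gamma\succeq\tfrac78I,\tag{3}$$
where $G$ is supported on the lags $2b+1,\dots,3b$. Any $2b$ consecutive values are standard Gaussian and independent of $\theta$.

Cut the process into blocks $Y_t\in\mathbb R^b$, including four unread blocks before the stream starts. Let $T=\lceil n/b\rceil$. Fix the coins of the test and let $U_t$ be its state after block $t$; it is constant for $t\le0$. From now on $\theta\sim\pi$.

For a fixed $1\le t\le T$ write
$$V=(Y_{t-3},Y_{t-2}),\qquad U=U_{t-1},\qquad A_\theta=\operatorname{Cov}(Y_t,V\mid\theta).$$
All lags between $Y_t$ and $V$ are below $4b\le s$, so $A_\theta$ is linear in $\theta$. Explicitly, $A_\theta v=\varepsilon W(v)\theta$, where $W(v)_{ij}=v_{b+i-j}$ is a $b\times b$ matrix. The norm of a Toeplitz matrix is bounded by the supremum of its symbol. Hence, for $\theta\in\Theta$ and $a\in\mathbb R^b$,
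$$\|A_\theta\|\le\eta,\quad\|A_a\|_F=2\delta|a|,\quad\|W(v)\|\le[v],\quad\|W(v)\|_F^2\le b|v|^2.\tag{4}$$

### 3.3 The state knows little about the alternative

**Lemma 3.4.** $I(\theta;V,U)\lesssim\eta^2mT$.

*Proof.* Let $Y$ consist of one or two blocks immediately after block $j$. Given $\theta$, its canonical correlations with the past are at most $4\eta$, by (3). Also $Y$ is independent of $\theta$. So Lemma 3.1 gives
$$I(\theta;U_j,Y)\le I(\theta;U_j)+I(Y;U_j\mid\theta)\le I(\theta;U_j)+C\eta^2m.$$
Since $U_{j+1}$ is a function of $(U_j,Y_{j+1})$, induction yields $I(\theta;U_j,Y)\lesssim\eta^2mT$ for all $j\le T$.

Put $U'=U_{t-2}$. By the chain rule,
$$\begin{aligned}I(\theta;V,U)&\le I(\theta;U',U)+I(V;\theta,U\mid U')\\&=I(\theta;U',U)+I(V;\theta\mid U')+I(V;U\mid\theta,U').\end{aligned}$$
The first term is at most $I(\theta;U_{t-2},Y_{t-1})$. The second is at most $I(\theta;V,U')\le I(\theta;U_{t-4},V)$. Both are $O(\eta^2mT)$. The third is $O(\eta^2m)$ by Lemma 3.1, applied given $\theta$, with $P$ the past up to block $t-2$ and $Y=Y_{t-1}$. □

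### 3.4 The stored window is of little use

Let $\Sigma_\theta=\frac12I-A_\theta A_\theta^{\mathrm T}$, so that $\frac14I\preceq\Sigma_\theta\preceq\frac12I$ on $\Theta$. For $v\in\mathbb R^{2b}$, let $\mu_v$ be the law of
$$A_\theta v+\Sigma_\theta^{1/2}\zeta,$$
where $\theta\sim\pi$ and $\zeta\sim N(0,I)$ are independent. For a known $\theta$, moving $v$ can move this law at speed about $\delta$. The next lemma shows that, after averaging over $\theta$, the speed at a typical $v$ is only about $\delta^2$.

**Lemma 3.5.** *Put $J(v)=4\varepsilon^2[v]^2+128\eta^2\delta^2$. Then*
$$W_2^2(\mu_v,\mu_{v'})\le4\delta^2\max\{J(v),J(v')\}\,|v-v'|^2.$$

*Proof.* Let $Z=A_\theta v+\Sigma_\theta^{1/2}\zeta$. In a unit direction $a$, the derivative $\dot\Sigma$ of $\Sigma_\theta$ has Frobenius norm at most $4\eta\delta$, by (4). So the Fisher information of $Z$ about $\theta$ in this direction is
$$|\Sigma_\theta^{-1/2}A_av|^2+\tfrac12\|\Sigma_\theta^{-1/2}\dot\Sigma\,\Sigma_\theta^{-1/2}\|_F^2\le J(v).$$

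Put $h(Z)=\langle a,\mathbb E[\theta\mid Z]\rangle$ and $g(\theta)=\mathbb E[h(Z)\mid\theta]$. The Cramér–Rao inequality gives $|\nabla g(\theta)|^2\le J(v)\operatorname{Var}(h\mid\theta)$. By (F1), $\operatorname{Var}g\le J(v)\,\mathbb Eh^2$. Moreover, $\langle a,\theta\rangle$ has mean zero and variance at most one. Hence
$$\mathbb Eh^2=\mathbb E[\langle a,\theta\rangle g(\theta)]\le(J(v)\,\mathbb Eh^2)^{1/2}.$$
Thus the second moment matrix of $\mathbb E[\theta\mid Z]$ is at most $J(v)I$.

Now move $v$ along the segment to $v'$, keeping $\theta$ and $\zeta$ fixed. The velocity of $Z$ is $\varepsilon W(v'-v)\theta$. At a point $v_u$ of the segment, its conditional mean given $Z$ has second moment at most
$$\varepsilon^2J(v_u)\,\|W(v'-v)\|_F^2\le4\delta^2J(v_u)\,|v'-v|^2.$$
The function $J$ is convex, and (F2) completes the proof. □

**Lemma 3.6.** $I(Y_t;U)\lesssim\delta^4\Lambda^4mT$.

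*Proof.* Let $P$ be the past up to block $t-1$. By (3), $\operatorname{Cov}(Y_t\mid P,\theta)\succeq\frac78I$. We can therefore write $Y_t=Z+\xi$, where $\xi\sim N(0,\frac12I)$ is independent of $(\theta,P,Z)$ and $(P,Z)$ is Gaussian given $\theta$. Then $Z\sim N(0,\frac12I)$.

We have $D(N(z,\frac12I)\|N(z',\frac12I))=|z-z'|^2$. By joint convexity of $D$,
$$I(Y_t;U)\le\mathbb E\,W_2^2\big(\mathcal L(Z\mid U),\mathcal L(Z)\big).\tag{5}$$
Write $Z=A_\theta V+N$. Given $\theta$, the vector $N$ has law $N(0,\Sigma_\theta)$ and is independent of $V$. We bound (5) by resampling $N$, $\theta$ and $V$ in turn.

*Step I (the noise).* Let $E$ be the matrix selecting $V$ from $P$. The support of $G$ gives $G_{Y_t,P}=A_\theta E$. So by (3),
$$\operatorname{Cov}(N,P\mid\theta)=F_{Y_t,P}-A_\theta(G+F)_{V,P},$$
which has norm $O(\eta^2\Lambda)$.

Given $(\theta,V)$, the state $U$ is a function of the residual of the remaining past after regression on $V$. This residual is linear in $P$ and, jointly with $N$, independent of $V$ given $\theta$. Its canonical correlations with $N$ are therefore $O(\eta^2\Lambda)$. Lemma 3.1 gives $I(N;U\mid\theta,V)\lesssim\eta^4\Lambda^2m$.

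By (F1), there is a standard Gaussian $\zeta$, independent of $(\theta,V,U)$, such that $Z_1=A_\theta V+\Sigma_\theta^{1/2}\zeta$ satisfies
$$\mathbb E|Z-Z_1|^2\lesssim\eta^4\Lambda^2m.\tag{6}$$

*Step II (the parameter).* By (F1) and Lemma 3.4, there is $\theta'\sim\pi$, independent of $(V,U)$, with $\mathbb E|\theta-\theta'|^2\lesssim\eta^2mT$. We choose it so that $\zeta$ is independent of $(\theta,\theta',V,U)$. Put $Z_2=A_{\theta'}V+\Sigma_{\theta'}^{1/2}\zeta$.

Both covariance matrices are at least $\frac14I$, so
$$\|\Sigma_\theta^{1/2}-\Sigma_{\theta'}^{1/2}\|_F\le\|\Sigma_\theta-\Sigma_{\theta'}\|_F\le4\eta\delta|\theta-\theta'|.$$
Also $|A_\theta V-A_{\theta'}V|\le\varepsilon[V]\,|\theta-\theta'|$.

Call $V$ *bad* if $[V]^2>C_2b\Lambda$. By (F3), we can choose $C_2$ so that $\mathbb E[(1+[V])^4;V\text{ bad}]\le(\delta/s)^{10}$. Off the bad event, $\varepsilon^2[V]^2\lesssim\eta^2$. On it we use $\varepsilon|\theta-\theta'|\le2\eta$. Together these give
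$$\mathbb E|Z_1-Z_2|^2\lesssim\eta^4mT.\tag{7}$$

*Step III (the window).* We now have $\mathcal L(Z_2\mid U)=\mathbb E[\mu_V\mid U]$ and $\mathcal L(Z)=\mathbb E\mu_V$. The vector $V$ is standard Gaussian and $I(V;U)\le M$. So there is a standard Gaussian $V'$, independent of $U$, with $\mathbb E|V-V'|^2\lesssim m$. For $M\le s$ this is (F1); otherwise any coupling will do.

Convexity of $W_2^2$ and Lemma 3.5 give
$$\mathbb E\,W_2^2\big(\mathcal L(Z_2\mid U),\mathcal L(Z)\big)\le\mathbb E\,W_2^2(\mu_V,\mu_{V'})\lesssim\delta^4\Lambda m.\tag{8}$$
Indeed, $J\lesssim\delta^2\Lambda$ unless $V$ or $V'$ is bad, and the bad events contribute $O(\delta^4)$ by the Cauchy–Schwarz inequality.

Combine (5)–(8) by the triangle inequality for $W_2$, and recall that $\eta^2=C_1^2\delta^2\Lambda$. □

*Proof of Theorem 3.2.* Let $\nu_t$ and $\nu_t^0$ be the laws of $U_t$ under the mixture and under $H_0$. The block $Y_t$ is standard Gaussian in both cases, and under $H_0$ it is independent of $U_{t-1}$. Data processing therefore gives
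$$D(\nu_t\|\nu_t^0)\le D(\nu_{t-1}\|\nu_{t-1}^0)+I(Y_t;U_{t-1}).$$
By Lemma 3.6, $D(\nu_T\|\nu^0_T)\lesssim\delta^4\Lambda^4mT^2$ for every value of the coins.

A successful test rejects with probability at least $0.66$ under the mixture and at most $1/3$ under $H_0$. Pinsker's inequality, averaged over the coins, yields $T\ge c/(\delta^2\Lambda^2\sqrt m)$. Since $n>s$, we have $n\ge bT/2$, and the theorem follows. □

**Remark 1.** The memory bound was used only at the ends of blocks. The theorem thus holds even if the test reads $\lfloor s/4\rfloor$ observations at a time and processes them with unlimited memory. The proof also applies with $M=\infty$, where $m=s$.

## 4 Positive results: A test without a window

In this section constants may depend on $K$.

### 4.1 Recursive residuals

Let $J_i=\sum_{j\le i}x_jx_j^{\mathrm T}$, and put
$$h_i=x_i^{\mathrm T}J_i^+x_i\in[0,1],\qquad\tau=\sum_{i=1}^nh_i.$$
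For $p=0$ we have $\tau=0$. If $J_p$ is nonsingular, then $1-h_i=\det J_{i-1}/\det J_i$ for $i>p$, so $\tau\le p+\log(\det J_n/\det J_p)$.

The recursive residual [5] is
$$w_i=\frac{y_i-x_i^{\mathrm T}\widehat\beta_i}{\sqrt{1-h_i}},$$
where $\widehat\beta_i$ is a least-squares estimate from the first $i$ points. We put $w_i=0$ if $h_i=1$. These numbers are available on-line from $O(p^2)$ cells of exact arithmetic [9, Proposition 4.1].

We have $w=Re$, where the nonzero rows of $R$ are orthonormal and $R_{ii}=\sqrt{1-h_i}$. Thus the $i$-th row of $R-I$ has squared norm at most $2h_i$. For $\sigma=1$ it follows that
$$\operatorname{Cov}(w)\preceq KI,\qquad\mathbb E(w_i-e_i)^2\le2Kh_i.\tag{9}$$
Under $H_0$ the $w_i$ are independent standard Gaussians, except for at most $\tau$ zeros.

### 4.2 The test

**Theorem 4.1.** *Let $1\le k\le s$ and suppose that $1/s\le\sigma\le s$, with $\beta$ and $\sigma$ unknown. There is a one-pass test which uses $O(k\log^2n)$ bits in addition to the least-squares recursion and succeeds whenever*
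$$n\ge C\left(s+\frac{s\log^3n}{\delta^2\sqrt k}+\frac{\tau\log n}{\delta^2}\right).\tag{10}$$

*Proof.* Put $B=2s$. A *segment* $\mathcal I$ consists of $T$ consecutive blocks of length $B$. Define the averaged periodogram, its mean and their difference:
$$Q_{\mathcal I}(\omega)=\frac1{BT}\sum_{\text{blocks of }\mathcal I}\Big|\sum_{j\in\text{block}}w_je^{\mathrm ij\omega}\Big|^2,\qquad q_{\mathcal I}=\int Q_{\mathcal I},\qquad D_{\mathcal I}=Q_{\mathcal I}-q_{\mathcal I}.$$
Here $q_{\mathcal I}$ is the mean square of $w$ on $\mathcal I$. For one frequency, $D_{\mathcal I}(\omega)$ needs only $O(1)$ accumulators. The test computes $\widehat\sigma^2=\frac1n\sum w_i^2$ and two further statistics.

- **Scan.** For each power of two $T\le n/B$, cut the stream into segments of $T$ blocks and ignore the remainder. Draw $k$ fresh independent uniform frequencies for each segment. Let $S_1$ be the largest value of $\sqrt T\,|D_{\mathcal I}(\omega)|$ encountered.
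- **Sum.** Let $\mathcal I,\mathcal I'$ be the first two segments of $T_0=\lfloor n/2B\rfloor$ blocks. Draw independent uniform $\omega_1,\dots,\omega_k$ and put $S_2=T_0k^{-1/2}\sum_jD_{\mathcal I}(\omega_j)D_{\mathcal I'}(\omega_j)$.

It rejects if $S_1>C_3\widehat\sigma^2\log n$ or $|S_2|>C_3\widehat\sigma^4$. We first analyse exact arithmetic, where scale invariance lets us take $\sigma=1$.

*Level.* The quadratic form $D_{\mathcal I}(\omega)$ has zero diagonal and squared Frobenius norm at most $1/T$. Under $H_0$ this gives $\Pr\{\sqrt T|D_{\mathcal I}(\omega)|>u\}\le2e^{-cu}$ for $u\ge1$. The scan examines at most $n$ values, so $S_1=O(\log n)$ with probability at least $0.99$.

Next write $D_{\mathcal I}(\omega)=2\sum_{\ell=1}^{B-1}c_\ell\cos\ell\omega$. Under $H_0$ the $c_\ell$ are centered and uncorrelated, with variances $v_\ell\le1/(BT_0)$. The covariance kernel of $D_{\mathcal I}$ is $4\sum v_\ell\cos\ell\omega\cos\ell\omega'$. It is bounded by $4/T_0$ and has mean square at most $4/(BT_0^2)$. The two segments are independent, so $\mathbb ES_2^2\le16+4k/B\le18$.

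Finally, $\widehat\sigma^2\ge1/2$ with probability at least $0.99$, by (10). For large $C_3$ the level is at most $0.05$, even with both thresholds halved.

*Preparation for the power.* Under $H_1$ we have $\widehat\sigma^2\le100K$ with probability at least $0.99$. Also $\operatorname{Var}D_{\mathcal I}(\omega)\le2K^2/T$ by (9). If $w$ were equal to $e$, the mean of $D_{\mathcal I}$ would be
$$g(\omega)=2\sum_{j=1}^{B-1}(1-j/B)\rho_j\cos j\omega,\qquad\text{with }\ |g|\le K,\quad\int g^2\ge\delta^2/2.$$

Let $g_{\mathcal I}=\mathbb ED_{\mathcal I}$ be the true mean. The quantity $(\mathbb EQ_{\mathcal I}(\omega))^{1/2}$ is a seminorm of the random vector $w$, and it is at most $\sqrt K$ for both $w$ and $e$. The triangle inequality, Parseval's identity and (9) give
$$\int(g_{\mathcal I}-g)^2\le\frac{8K^2}{BT}\sum_{i\in\mathcal I}h_i.\tag{11}$$

Split the range $[\delta^2/4,K^2]$ of $g^2$ dyadically. This gives a level $\lambda\le K^2$ such that the set $\mathcal A=\{g^2\ge\lambda\}$ has measure $\alpha$ with
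$$\alpha\lambda\ge c\,\delta^2/\log n.\tag{12}$$
By (10), $(\tau+1)/n$ is at most an arbitrarily small constant times $\alpha\lambda$.

*Power when $\alpha k\le1000$.* Choose a power of two $T$ between $C_4\log^2n/\lambda$ and twice this number. By (10) and (12), $\alpha k\,n/(BT)$ exceeds any prescribed constant. In particular $BT\le n$, and the number $N$ of segments satisfies $N\alpha k\ge10$.

By (11), the average of $\int(g_{\mathcal I}-g)^2$ over the segments is at most $16K^2\tau/n\le\alpha\lambda/8$. So the sets $\{|g_{\mathcal I}|\ge\sqrt\lambda/2\}$ have average measure at least $\alpha/2$. With probability at least $1-e^{-5}$, some sampled frequency lies in the set of its segment.

Condition on the frequencies and fix such a pair. Chebyshev's inequality gives $S_1\ge\frac12\sqrt{C_4}\log n-15K$ with probability at least $0.99$. For large $C_4$ this exceeds twice the threshold.

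*Power when $\alpha k>1000$.* With probability at least $0.99$, at least $\alpha k/2$ of the $\omega_j$ lie in $\mathcal A$. Positive semidefinite quadratic forms in a centered Gaussian vector have nonnegative covariances. Hence, at each frequency,
$$\mathbb E[D_{\mathcal I}D_{\mathcal I'}]\ge\tfrac12g^2-\Delta,$$
where
$$\Delta=\tfrac12(g_{\mathcal I}-g)^2+\tfrac12(g_{\mathcal I'}-g)^2+\operatorname{Cov}(Q_{\mathcal I},q_{\mathcal I'})+\operatorname{Cov}(q_{\mathcal I},Q_{\mathcal I'})\ge0.$$
The last two terms integrate to $2\operatorname{Cov}(q_{\mathcal I},q_{\mathcal I'})\le4K^2/(BT_0)$. With (11), this gives $\int\Delta\le C(\tau+1)/n$. By Markov's inequality, $\sum_j\Delta(\omega_j)\le k\alpha\lambda/8$ with probability at least $0.99$.

For frequencies satisfying both events,
$$\mathbb E[S_2\mid\omega_1,\dots,\omega_k]\ge T_0\sqrt k\,\alpha\lambda/8,$$
which exceeds any prescribed constant by (10) and (12).

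Given the frequencies, $S_2$ is a polynomial of degree four in Gaussian variables. Any such nonzero polynomial satisfies $\Pr\{|S_2|\le u(\mathbb ES_2^2)^{1/2}\}\le Cu^{1/4}$ [8, Theorem 8]. So $|S_2|$ exceeds twice its threshold with conditional probability at least $0.99$, provided $\widehat\sigma^2\le100K$. In both cases the power is at least $0.9$.

*Memory.* The test keeps $O(k\log n)$ frequencies and accumulators. Since $1/n\le\sigma\le n$, all $|w_i|$ are at most $n^2$ with probability at least $0.99$. On this event, $O(\log n)$ bits per number make the errors in $S_1$, $S_2$ and $\widehat\sigma^2$ smaller than $n^{-10}$. The factor-two margins above absorb these errors. □

Taking $k=\min\{s,\lfloor M/(C\Lambda^2)\rfloor\}$ and using Theorem 3.2, we obtain the precise form of (1).

**Corollary 4.2.** *Let $p=0$, $1/s\le\sigma\le s$ and $M\ge C\Lambda^2$, and let $s$ be sufficiently large. The least sample size $n^*$ of a successful $M$-bit test satisfies*
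$$c\left(s+\frac{s}{\delta^2\sqrt m\,\Lambda^{3}}\right)\le n^*\le C\left(s+\frac{s\,\Lambda^4}{\delta^2\sqrt m}\right).$$

The same upper bound holds for designs with $\tau\le s/\sqrt m$, if the least-squares cells are counted separately.

## 5 The exact Breusch–Godfrey statistic

We return to arbitrary data. Let $r$ be the vector of least-squares residuals. As in [9], the BG statistic $RSS_{\rm aux}$ is the residual sum of squares from regressing $r_i$ on $x_i,r_{i-1},\dots,r_{i-s}$ for $i=s+1,\dots,n$.

**Proposition 5.1.** *Let $p\ge2$ and $s\ge1$.*

*(a) $RSS_{\rm aux}$ is computable in one pass with $O(p^2s+s^2)$ cells of exact arithmetic.*

*(b) Every randomized one-pass algorithm that finds $RSS_{\rm aux}$ within $\pm1/2$ with probability $2/3$ needs $\Omega(p^2s)$ bits. This holds for integer data with $O(\log ps)$ bits per entry and $n=O(p^2s^2)$.*

*Proof.* (a) Let $a_i=(x_i^{\mathrm T},y_i)^{\mathrm T}$. Keep the first $s$ and the last $s$ data points, and the matrices $\sum_ia_ia_{i-\ell}^{\mathrm T}$ for $0\le\ell\le s$. They determine $\widehat\beta$. After boundary corrections they also determine $\sum_{i>s}a_{i-j}a_{i-\ell}^{\mathrm T}$ for all $0\le j,\ell\le s$. Each entry of the Gram matrix of the auxiliary regression is a bilinear form in one of these sums, and that matrix has $O((p+s)^2)$ entries.

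(b) We reduce from the index problem, whose one-way randomized communication complexity is linear in the number of bits [17]. Alice holds signs $z_{ij\ell}$ for $i\le p/2<j\le p$ and $s/2<\ell\le s$. Bob wants one of them. Let $u_1,\dots,u_p$ be the unit vectors. The stream consists of groups of rows, each preceded and followed by $2s$ zero rows.

For each triple, Alice writes a group with the rows $(u_i^{\mathrm T},0)$ and $(z_{ij\ell}u_j^{\mathrm T},0)$ at distance $\ell$, and zero rows between them. She then sends the state.

To find $z_{ij\ell}$, Bob puts $\beta^*=u_i+u_j$ and takes a large integer $N$. He appends $p$ one-row groups $(Nu_d^{\mathrm T},N\beta^*_d)$, $d=1,\dots,p$. He also appends a group with two rows $(0,N)$ at distance $\ell$.

Below, $O^*$ hides factors polynomial in $ps$. We have $\widehat\beta=\beta^*+O^*(N^{-2})$, so Bob's one-row groups have residuals $O^*(N^{-1})$. Let $\gamma_d$ be the sum of lag-$d$ products of Alice's residuals evaluated at $\beta^*$. Then $\gamma_\ell=z_{ij\ell}$, while $\gamma_0$ does not depend on the signs.

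The Gram matrix of the residual columns (lags $0,\dots,s$) and the regressors is
$$N^2\operatorname{diag}(H,I_p)+E.$$
Here $H$ has entries $2$ on the diagonal, $1$ at distance $\ell$ and $0$ elsewhere. Also $E=O^*(1)$, and its residual block is $(\gamma_{|d-d'|})+O^*(N^{-2})$.

Since $2\ell>s$, the matrix $H$ splits into blocks of order at most two, and $H\succeq I$. The statistic $RSS_{\rm aux}$ is the minimum of the Gram form over vectors whose lag-0 coordinate is $1$. For the leading term, the minimizer has lag-$\ell$ coordinate $-1/2$ and all its remaining free coordinates zero. Consequently,
$$RSS_{\rm aux}=\tfrac32N^2+\tfrac54\gamma_0-z_{ij\ell}+O^*(N^{-2}).$$
A polynomially large $N$ makes the last term smaller than $1/4$, and Bob recovers the sign. □

## 6 Conclusions

We have found two limits to the stream computation of the BG test. For $s=O(p)$, the statistic itself has memory complexity $p^2s$, up to the size of a cell.

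For Gaussian disturbances with bounded spectral density, the task of detecting correlation obeys the trade-off (1). For example, let $s^{-C}\le\delta\le s^{-1/4}$ and $M=s^{1-a}$ with a fixed $0<a<1$. Then every one-pass test needs $s^{a/2-o(1)}$ times as many observations as the best unrestricted test, and for observed disturbances this loss is attained. In this range, memory polynomial in $p$ and $\log n$ cannot give nearly full efficiency unless $s$ is itself polynomial in $p$ and $\log n$.

The exact logarithmic factors remain open. So does the trade-off for several passes, since our lower bound relies on each block being read once.
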